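# Locally Private $U$-Statistics at the Parametric Rate, for Every Kernel and without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error of estimating $U$-statistics with arbitrary bounded kernels under local differential privacy (LDP). The only assumption is that the data has a density $p$, with respect to a known probability measure, such that $\int p^2\le B$. For every fixed degree $r$, the optimal mean squared error with $n$ users is $\Theta(\min\{1,B^{r-1}/(n\epsilon^2)\})$. The bound involves no smoothness, dimension or domain size. Our protocol takes $r$ rounds and one bit per user, and the lower bound allows unrestricted interaction. One round suffices at the price of logarithmic factors. We also show that the assumption is the right one. Among conditions on the size of the density, a bound on $\int p^2$ is necessary and sufficient for the parametric rate. For convex models, uniform integrability is necessary and sufficient for vanishing error. As an application, every convex Lipschitz pairwise loss can be minimized on such data at nearly the rate known for pointwise losses.

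## 1 Introduction

Kendall's tau, the area under the ROC curve (AUC) and the risks used in ranking and metric learning are all averages of a kernel over pairs of data points. They are hard to estimate in the local model of differential privacy, because no user holds both arguments of the kernel.

Bell, Bellet, Gascón and Kulkarni (2020) gave a generic LDP protocol for this problem. For data in $[0,1]$ it has mean squared error (MSE) $O(1/(\sqrt n\epsilon))$, provided that the kernel or the density is Lipschitz. To reach the parametric rate $O(1/(n\epsilon^2))$ for general kernels, they left the local model and used two-party secure computation. They conjectured that LDP protocols need some assumption on the kernel or the data, and they proposed learning with pairwise losses as a further goal.

Assumptions on the kernel were studied by Ghazi et al. (2023). For worst-case datasets on a finite domain, they characterize the non-interactive error, up to polylogarithmic factors, by an approximate factorization norm of the kernel. They also reach the parametric rate in three rounds once $n$ exceeds a polynomial in the factorization norm, $1/\epsilon$ and the logarithm of the domain size. For a general kernel on a continuous domain, these quantities are infinite. Sinh and Ramon (2026) treat higher degrees with secure computation.

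Less is known about assumptions on the data. Feldman and Ghazi (2017), extending Blum et al. (2003), handle arbitrary kernels of degree $r$ when the density is at most $B$. For error $\alpha$ they make $\tilde O(r^3B^{r-1}/\alpha^3)$ statistical queries of tolerance $\alpha/6r$. Answering these privately takes $\tilde O(r^5B^{r-1}/(\alpha^5\epsilon^2))$ users, which corresponds to an MSE of order $n^{-2/5}$. For the functional $\int p^2$, Butucea et al. (2023) show that sequentially interactive protocols cannot attain the parametric rate below smoothness $1/2$.

We show that bounded kernels need no smoothness at all. Our results are as follows.

1. For every bounded kernel of degree $r$, on any space, we give an $\epsilon$-LDP protocol with MSE $O(r^5B^{r-1}/(n\epsilon^2))$ whenever $\int p^2\le B$ (Theorem 1). For constant $B$ and $r$, this matches the secure computation protocol of Bell et al. A non-interactive variant loses only logarithmic factors (Theorem 2).
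2. We prove a lower bound of $\Omega(\min\{1,B^{r-1}/(n\epsilon^2)\})$ for fully interactive protocols (Theorem 3). The dependence on $n$, $\epsilon$ and $B$ is therefore optimal for every degree.
3. We characterize the assumptions under which all kernels can be estimated. For conditions on the size of the density, the parametric rate holds exactly when $\int p^2$ is bounded (Theorem 4). For convex models, the error vanishes exactly when the densities are uniformly integrable (Theorem 5).
4. We minimize any convex Lipschitz loss of fixed degree over $d$ parameters with excess risk $\tilde O(\sqrt{dB^{r-1}/(n\epsilon^2)})$ (Theorem 6).

Section 2 fixes the setting. Section 3 describes the protocols, Section 4 the lower bounds and characterizations, and Section 5 the application to learning. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Background

### 2.1 $U$-Statistics

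A *kernel* of degree $r\ge2$ is a measurable function $f:\mathcal X^r\to[-1,1]$. Each of $n$ users holds an independent draw from an unknown distribution $\mu$. The target is
$$U_f(\mu)=\int f\,d\mu^{\otimes r}.$$
The sample $U$-statistic estimates $U_f(\mu)$ without bias and with variance at most $r/n$ (Hoeffding, 1948). Our upper bounds therefore apply to it as well.

For a probability measure $\lambda$ on $\mathcal X$ and $B\ge1$, let
$$\mathcal P_B(\lambda)=\Big\{\mu=p\lambda:\ \int p^2\,d\lambda\le B\Big\}.$$
Equivalently, $\chi^2(\mu\|\lambda)\le B-1$. This class contains every density bounded by $B$.

We write $\mu(g)=\int g\,d\mu$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Euclidean or $L^2$ space at hand. For a random variable $W$, we write $\|W\|_k=(\mathbb E|W|^k)^{1/k}$. The constants $c,C>0$ are universal, and $C_r$ depends only on $r$.

### 2.2 Local Differential Privacy

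A protocol draws a public random seed and then runs for a bounded number of steps. At each step, the seed and the transcript so far select a user. That user publishes a message computed from these, from its input and from its private coins. We take messages to be discrete to simplify notation.

**Definition 1.** A protocol is *$\epsilon$-LDP* if, for every seed, changing one input changes the probability of each transcript by a factor of at most $e^\epsilon$.

Users may speak many times, so this is the *fully interactive* model. A protocol is *non-interactive* if each user sends one message, which may depend on the seed but not on other messages.

Throughout, $0<\epsilon\le1$ and
$$N=n\epsilon^2,\qquad \beta=\frac{e^\epsilon-1}{e^\epsilon+1}\ge\frac\epsilon3 .$$
For $a\in[-1,1]$, *randomized response* $\mathrm{RR}(a)$ is a random sign with mean $\beta a$. In each of our protocols a user sends at most one such sign. Privacy thus holds for all inputs, whether or not $\mu\in\mathcal P_B(\lambda)$.

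For a class $\mathcal P$ of distributions, the minimax risk for the hardest kernel of degree $r$ is
$$\mathcal R_n(\mathcal P)=\sup_f\ \inf_{\epsilon\text{-LDP protocols}}\ \sup_{\mu\in\mathcal P}\ \mathbb E\big(\widehat U-U_f(\mu)\big)^2 .$$
We write $\mathcal R^1_n(\mathcal P)$ when the infimum is over non-interactive protocols.

## 3 Generic LDP Protocol from Spectral Truncation

The protocol integrates out one argument of the kernel per round and passes the resulting function to a new group of users. For degree two, this plan appears in Butucea et al. (2023) and Ghazi et al. (2023). The difficulty is that the function passed on must be both accurate and uniformly bounded, since its range sets the noise of the next round.

**Integrating out one variable.** Let $(\mathcal Y,\kappa)$ be a probability space and let $F:\mathcal X\times\mathcal Y\to[-1,1]$ be measurable. We want to estimate
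$$h(y)=\int F(x,y)\,d\mu(x).$$
Take the singular value decomposition $F=\sum_i\sigma_i\,e_i\otimes u_i$ in $L^2(\lambda\otimes\kappa)$, with $\sigma_i>0$. Define the singular functions at every point by $\sigma_ie_i(x)=\langle F(x,\cdot),u_i\rangle$ and $\sigma_iu_i(y)=\langle F(\cdot,y),e_i\rangle$. Bessel's inequality gives, for all $x$ and $y$,
$$\sum_i\sigma_i^2e_i(x)^2\le1,\qquad \sum_i\sigma_i^2u_i(y)^2\le1. \tag{1}$$

The first inequality lets users report the vector $(\sigma_ie_i(x))_i$ so that the average has noise $O(N^{-1/2})$ in every direction. We do this with a Gaussian version of the randomizer of Duchi et al. (2013).

Singular values below $(NB)^{-1/2}$ can be dropped, because together they change $h$ by at most $N^{-1/2}$ in $L^2$. The second inequality then shows that the remaining noise at each point $y$ has standard deviation $O(\sqrt B)$. The estimate need not converge at any point. It is nevertheless accurate against each fixed test function, which is all that later rounds require.

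Clipping this estimate at a level that makes the bias negligible would cost a factor $\log N$ per round. Algorithm 1 instead groups the singular values into dyadic blocks and stops each block's running sum at a barrier. A pilot estimate sets the barriers so that their total is close to $\sqrt B$.

> **Algorithm 1: Private integration of one variable**
>
> **Public parameters:** $F$, $\lambda$, $\kappa$, $B$, $\epsilon$ and a slack $\eta\in(0,1]$.
> **Input:** $x_1,\dots,x_{2m}$, one per user.
>
> 1. Set $M=2m\beta^2/\pi$ and $\sigma_*=1/(\eta\sqrt{MB})$. Let $I=\{i:\sigma_i>\sigma_*\}$ and $\phi(x)=(\sigma_ie_i(x))_{i\in I}$. For $j\ge0$, let
> $$I_j=\{i:2^j\sigma_*<\sigma_i\le2^{j+1}\sigma_*\},\qquad \tau_j=2^{-j/2}\eta\sqrt B.$$
> 2. Each user $t$ receives an independent public standard Gaussian vector $G_t\in\mathbb R^I$ and sends $z_t=\mathrm{RR}\big(\|\phi(x_t)\|\operatorname{sign}\langle G_t,\phi(x_t)\rangle\big)$.
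> 3. The aggregator forms $Z_t=\sqrt{m/M}\,z_tG_t$ and $\zeta_{t,j}(y)=\frac1m\sum_{i\in I_j}Z_{t,i}\,u_i(y)$.
> 4. It computes the pilots $\tilde h_j=\sum_{t=m+1}^{2m}\zeta_{t,j}$ and the barriers
> $$b_j(y)=2\tau_j+|\tilde h_j(y)|\cdot\mathbb I\Big[\sum_{l\ge j}|\tilde h_l(y)|\le(1+4\eta)\sqrt B\Big].$$
> 5. Let $S_{t,j}=\sum_{s\le t}\zeta_{s,j}$ for $0\le t\le m$. Let $\bar h_j(y)$ be the value of $S_{t,j}(y)$ at the first $t$ with $|S_{t,j}(y)|>b_j(y)$, or at $t=m$ if there is none.
> 6. Return $\hat h$, the function $\sum_j\bar h_j$ clipped to absolute value $(1+13\eta)\sqrt B$.

**Lemma 1.** *Let $\mu\in\mathcal P_B(\lambda)$ and $m\ge B$. The output of Algorithm 1 satisfies $|\hat h|\le(1+13\eta)\sqrt B$ everywhere, and for every $q\in L^2(\kappa)$,*
$$\mathbb E\langle\hat h-h,q\rangle^2\le\frac{C\|q\|^2}{\eta^2m\epsilon^2}.$$

**The full protocol.** Split the users into $r$ groups, and set $\eta=1/(13r)$ and $K=(1+1/r)\sqrt B$. Start from $f_r=f$. For $s=r,\dots,1$, run Algorithm 1 on a new group with
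$$F=f_s/K^{r-s},\qquad \mathcal Y=\mathcal X^{s-1},\qquad \kappa=\lambda^{\otimes(s-1)},$$
and put $f_{s-1}=K^{r-s}\hat h$. The last function $f_0$ has no arguments and is the estimate $\widehat U$.

**Theorem 1.** *For every probability space $(\mathcal X,\lambda)$, every $B\ge1$ and every kernel of degree $r$, there is an $r$-round $\epsilon$-LDP protocol, with at most one bit per user, such that*
$$\sup_{\mu\in\mathcal P_B(\lambda)}\mathbb E\big(\widehat U-U_f(\mu)\big)^2\le\frac{Cr^5B^{r-1}}{n\epsilon^2}.$$

For example, an $L$-Lipschitz density on $[0,1]$ is at most $1+L$. Every pairwise statistic of such data can thus be estimated with MSE $O((1+L)/(n\epsilon^2))$, where Bell et al. obtain $O(L/(\sqrt n\epsilon))$. The new bound holds equally for discontinuous densities bounded by $1+L$ on $[0,1]^d$, in any dimension. For AUC and Kendall's tau with bounded densities, it has no dependence on the precision of the data.

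**Removing interaction.** A different construction works in one round. It writes each spectral layer of $U_f(\mu)$ as the expectation of a product $\mu(g_1)\cdots\mu(g_r)$ of random linear queries. The last $r-1$ queries are independent Gaussian functions, and the first is the kernel contracted against them. Many users answer the same query, so the shared seed matters, as in the public-coin tests of Acharya et al. (2019).

**Theorem 2.** *For every $(\mathcal X,\lambda)$ and $B\ge1$,*
$$\mathcal R_n^1(\mathcal P_B(\lambda))\le\frac{C_rB^{r-1}\log^{r+1}(e+N)}{N}.$$

## 4 Lower Bounds and Necessary Assumptions

**Optimality.** Theorem 1 is tight up to the factor $r^5$, however much interaction is allowed.

**Theorem 3.** *If $\lambda$ has no atoms and $B\ge2$, then*
$$\mathcal R_n(\mathcal P_B(\lambda))\ge c\min\Big\{1,\frac{B^{r-1}}{n\epsilon^2}\Big\}.$$
*The bound holds for a $\{0,1\}$-valued kernel and densities bounded by $B$.*

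The hard distributions bias one unknown coordinate among many, as in the hide-and-seek problem of Shamir (2014). The kernel tests whether $r$ users have unusually many coordinates in common.

Taking $B\ge N$ confirms the conjecture of Bell et al. For sequential protocols, that conclusion is already implicit in the separation of Feldman and Ghazi (2017). The next two theorems address the finer question of which assumptions on the data suffice. In both, $r\ge2$ and $\epsilon$ are fixed.

**Conditions on the size of the density.** Call a class of densities *rearrangement invariant* if membership of $p$ depends only on the law of $p(X)$ for $X\sim\lambda$. Examples are $L^s$ balls and balls around $\lambda$ in any $f$-divergence, including relative entropy.

**Theorem 4.** *Let $\lambda$ have no atoms and let $\mathcal P$ be rearrangement invariant. Then*
$$\mathcal R_n(\mathcal P)=O\Big(\frac1{n\epsilon^2}\Big)\quad\Longleftrightarrow\quad\sup_{p\lambda\in\mathcal P}\int p^2\,d\lambda<\infty .$$

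In particular, an $L^s$ bound with $s<2$ does not give the parametric rate.

**Arbitrary convex models.** For convex classes, the reference measure need not be given in advance. Its existence follows from the existence of accurate protocols.

**Theorem 5.** *Let $\mathcal P$ be a convex class of distributions on any measurable space.*

*(a) If $\mathcal P$ has uniformly integrable densities with respect to some probability measure, then $\mathcal R^1_n(\mathcal P)\to0$. Otherwise $\inf_n\mathcal R_n(\mathcal P)>0$.*

*(b) If $\limsup_n n\epsilon^2\,\mathcal R_n^1(\mathcal P)<V<\infty$, then $\mathcal P\subseteq\mathcal P_B(\lambda)$ for some probability measure $\lambda$ and some $B\le C(1+V)$.*

Thus every convex model on which one round gives the parametric rate, uniformly over kernels, is covered by Theorem 1.

## 5 Learning with Pairwise and Higher-Degree Losses

Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter at most $1$. Let $\ell_\theta(x_1,\dots,x_r)$ be a bounded loss that is convex in $\theta$, with measurable subgradients $\nabla\ell_\theta$ of norm at most $1$. The risk is $\mathcal L(\theta)=\int\ell_\theta\,d\mu^{\otimes r}$. Nothing else is assumed about the dependence on the data. After scaling, this covers convex ranking losses and the pair and triplet losses of metric learning.

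**Theorem 6.** *There is an $\epsilon$-LDP protocol, with at most one bit per user, whose output $\hat\theta$ satisfies, for every $\mu\in\mathcal P_B(\lambda)$,*
$$\mathbb E\,\mathcal L(\hat\theta)-\min_\Theta\mathcal L\le C\log(e+N)\sqrt{\frac{r^5B^{r-1}d}{n\epsilon^2}}.$$

For constant $r$ and $B$, this is within a logarithm of the rate $\sqrt{d/(n\epsilon^2)}$ of private stochastic gradient descent for pointwise losses (Duchi et al., 2013).

The gradient estimates from Theorem 1 are biased, and making each one accurate would use too many users. We therefore combine runs of different sizes by the multilevel method of Blanchet and Glynn (2015), following its use by Asi et al. (2021).

## 6 Concluding Remarks

**What secure computation buys.** For the hardest pairwise kernel, the protocol of Bell et al. based on secure computation saves a factor $\Theta(B)$ in the number of users over the best local protocol. For data within bounded $\chi^2$-divergence of a known distribution, the saving is a constant factor.

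**Limitations.** Our protocols need $\lambda$ and an upper bound on $B$. In high dimension, $B$ can be large unless a good reference measure is available. The protocols also need the leading singular functions of the kernels involved, and we have not studied how to approximate these efficiently on continuous domains.

**Future work.** We do not know the optimal polynomial dependence on $r$, or whether one round must lose an unbounded factor compared with $r$ rounds. It also remains to describe all convex models that admit the parametric rate with interaction.

## References

- Acharya, J., Canonne, C., Freitag, C., and Tyagi, H. (2019). Test without trust: Optimal locally private distribution testing. *AISTATS*.
- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Stochastic bias-reduced gradient methods. *NeurIPS*.
- Bell, J., Bellet, A., Gascón, A., and Kulkarni, T. (2020). Private protocols for $U$-statistics in the local model and beyond. *AISTATS*. arXiv:1910.03861.
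- Blanchet, J. and Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*.
- Butucea, C., Rohde, A., and Steinberger, L. (2023). Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*.
- Diestel, J. and Uhl, J. J. (1977). *Vector Measures*. American Mathematical Society.
- Duchi, J., Jordan, M., and Wainwright, M. (2013). Local privacy and statistical minimax rates. *FOCS*.
- Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.
- Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
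- Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. *ITCS*. arXiv:1703.00066.
- Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*.
- Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. (2023). On computing pairwise statistics with local differential privacy. *NeurIPS*. arXiv:2406.16305.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*.
- Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
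- Sinh, Q. and Ramon, J. (2026). Accurate, private, secure, federated U-statistics with higher degree. arXiv:2603.01986.

## A Details and Proofs for the Generic Protocols

### A.1 Proof of Lemma 1

The bound on $|\hat h|$ holds by construction. The set $I$ is finite because $\sum_i\sigma_i^2\le1$. By (1), $\|\phi(x)\|\le1$, so step 2 is well defined.

**The signal.** Let $a_i=\langle p,e_i\rangle=\mu(e_i)$. Then $\sum_ia_i^2\le B$ and $h=\sum_i\sigma_ia_iu_i$ in $L^2(\kappa)$. Put $h_j=\sum_{i\in I_j}\sigma_ia_iu_i$. We have
$$\Big\|h-\sum_jh_j\Big\|\le\frac1{\eta\sqrt M},\qquad \|h_j\|\le\frac{2^{j+1}}{\eta\sqrt M},\qquad \sum_j|h_j(y)|\le\sqrt B. \tag{2}$$
The first two bounds follow from orthonormality and $\sigma_*\sqrt B=1/(\eta\sqrt M)$. The third follows from Cauchy–Schwarz and (1).

**The noise.** For a standard Gaussian vector $G$ and a fixed vector $v$,
$$\mathbb E\big[\|v\|\operatorname{sign}\langle G,v\rangle\,G\big]=\sqrt{2/\pi}\,v. \tag{3}$$
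Since $\sqrt{m/M}=\sqrt{\pi/2}/\beta$, this gives $\mathbb EZ_t=(\sigma_ia_i)_{i\in I}$ and $\mathbb E\zeta_{t,j}=h_j/m$. Since $z_t=\pm1$, for every fixed $w$ we also have
$$|\langle Z_t,w\rangle|=\sqrt{m/M}\,|\langle G_t,w\rangle|. \tag{4}$$
By (1), $\sum_{i\in I_j}u_i(y)^2\le4^{-j}\eta^2MB$. Hence, for every $y$,
$$\|\zeta_{t,j}(y)\|_6\le C2^{-j}\eta\sqrt{B/m}. \tag{5}$$
The Marcinkiewicz–Zygmund inequality and Doob's maximal inequality now give
$$\Big\|\max_{t\le m}\big|S_{t,j}(y)-\tfrac tmh_j(y)\big|\Big\|_6\le C2^{-j}\eta\sqrt B=C2^{-j/2}\tau_j .$$
The same bound holds for $\|\tilde h_j(y)-h_j(y)\|_6$.

**The probability of stopping.** Fix $y$ and $j$. By Markov's inequality and a union bound, with probability at least $1-C8^{-j}$ we have both
$$|\tilde h_l(y)-h_l(y)|\le\tau_l\ \text{ for all }l\ge j,\qquad \max_{t\le m}\big|S_{t,j}(y)-\tfrac tmh_j(y)\big|\le\tau_j .$$
Suppose these hold. By (2) and $\sum_l\tau_l\le4\eta\sqrt B$, the indicator in step 4 equals one. Therefore
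$$b_j(y)\ge|h_j(y)|+\tau_j\ge\max_{t\le m}|S_{t,j}(y)|.$$
Define $\chi_{t,j}(y)=\mathbb I[\,|S_{s,j}(y)|\le b_j(y)\text{ for all }s<t\,]$, so that $\bar h_j=\sum_{t=1}^m\chi_{t,j}\zeta_{t,j}$. We have shown that
$$\Pr[\chi_{t,j}(y)=0\text{ for some }t\le m]\le C8^{-j}. \tag{6}$$

**Error of the stopped sums.** Let $\bar h=\sum_j\bar h_j$ and $\psi_j=\frac1m\sum_{t=1}^m(1-\chi_{t,j})\in[0,1]$. Then
$$\Big\langle\bar h-\sum_jh_j,q\Big\rangle=\frac1m\sum_{t=1}^m\langle Z_t-\mathbb EZ_t,w_t\rangle-\sum_j\langle\psi_jh_j,q\rangle, \tag{7}$$
where $w_{t,i}=\langle u_i,\chi_{t,j}q\rangle$ for $i\in I_j$.

The vector $w_t$ is determined by the pilots and $Z_1,\dots,Z_{t-1}$, so it is independent of $Z_t$. The first sum in (7) is thus a martingale. Write $\chi_{t,j}q=q-(1-\chi_{t,j})q$. Bessel's inequality and (6) give
$$\mathbb E\|w_t\|^2\le2\|q\|^2+2\sum_j\mathbb E\|(1-\chi_{t,j})q\|^2\le C\|q\|^2 .$$
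By (4), the first term of (7) has second moment at most $m^{-2}\cdot m\cdot(m/M)\cdot C\|q\|^2=C\|q\|^2/M$.

For the second term, (6) gives $\mathbb E\|\psi_jh_j\|^2\le C8^{-j}\|h_j\|^2$. By Minkowski's inequality and (2),
$$\Big\|\sum_j\langle\psi_jh_j,q\rangle\Big\|_2\le\frac{C\|q\|}{\eta\sqrt M}\sum_{j\ge0}2^{-3j/2}\,2^j\le\frac{C\|q\|}{\eta\sqrt M}.$$

**Error of the final clipping.** The indices $j$ for which the indicator in step 4 equals one form a set $\{j\ge j_0\}$. The corresponding values $|\tilde h_j(y)|$ sum to at most $(1+4\eta)\sqrt B$. Hence we always have $\sum_jb_j(y)\le(1+12\eta)\sqrt B$.

A stopped sum exceeds its barrier by at most one increment, so
$$|\bar h(y)|\le(1+12\eta)\sqrt B+W(y),\qquad W(y)=\sum_j\max_{t\le m}|\zeta_{t,j}(y)|.$$
By (5), $\|W(y)\|_6\le Cm^{1/6}\eta\sqrt{B/m}$. Moreover,
$$|\hat h-\bar h|\le W\,\mathbb I[W>\eta\sqrt B]\le W^3/(\eta^2B).$$
Using $B\le m$ and $M\le m$, we obtain $\mathbb E\|\hat h-\bar h\|^2\le C\eta^2B/m^2\le C/M$.

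Adding the truncation error in (2), the two terms of (7) and the clipping error gives $\mathbb E\langle\hat h-h,q\rangle^2\le C\|q\|^2/(\eta^2M)$. Since $M\ge cm\epsilon^2$, the lemma follows. ∎

### A.2 Proof of Theorem 1

If $N<4rB$, output $0$. The MSE is then at most $1$, which is within the claimed bound. Otherwise, $m=\lfloor n/(2r)\rfloor\ge n/(4r)\ge B$, and we run the protocol of Section 3 with groups of $2m$ users.

By induction, $|f_s|\le K^{r-s}$, so every call to Algorithm 1 is valid. Condition on the earlier rounds and apply Lemma 1 with $q=p^{\otimes(s-1)}$, for which $\|q\|^2\le B^{s-1}$. We have $K^{r-s}\langle h,q\rangle=U_{f_s}(\mu)$ and $K^{r-s}\langle\hat h,q\rangle=U_{f_{s-1}}(\mu)$. Therefore
$$\mathbb E\big(U_{f_{s-1}}(\mu)-U_{f_s}(\mu)\big)^2\le\frac{Cr^3K^{2(r-s)}B^{s-1}}N\le\frac{Ce^2r^3B^{r-1}}N .$$
These $r$ differences sum to $\widehat U-U_f(\mu)$. Minkowski's inequality completes the proof. ∎

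### A.3 Proof of Theorem 2

Symmetrizing $f$ does not change $U_f$, so assume that $f$ is symmetric. Take its singular value decomposition with $\mathcal Y=\mathcal X^{r-1}$ and $\kappa=\lambda^{\otimes(r-1)}$.

For $j\ge0$, let $H_j$ be the span of the $e_i$ with $\sigma_i^2>2^{-j}$, and let $P_j$ be the orthogonal projection onto $H_j$. Then $H_j$ is finite-dimensional and $H_0=\{0\}$. By (1), evaluation at any point $x$ is a linear functional on $H_j$ of norm at most $2^{j/2}$. Averaging this functional over $x\sim\mu$ shows that
$$\|P_jp\|^2\le B_j:=\min\{B,2^j\}.$$

**Decomposition into layers.** Write $T(g_1,\dots,g_r)=\langle f,g_1\otimes\cdots\otimes g_r\rangle$ and $U_j=T(P_jp,\dots,P_jp)$. If $g\perp H_j$, the form $T(g,\cdot,\dots,\cdot)$ has Hilbert–Schmidt norm at most $2^{-j/2}\|g\|$. Replacing one argument at a time gives
$$|U_f(\mu)-U_L|\le r2^{-L/2}B^{r/2}. \tag{8}$$
In the same way, $U_j-U_{j-1}=T_j(P_jp,\dots,P_jp)$, where $T_j$ is the form on $H_j^r$ defined by
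$$T_j(g_1,\dots,g_r)=\sum_{s=1}^rT\big((P_j-P_{j-1})g_1,\ g_2,\dots,g_s,\ P_{j-1}g_{s+1},\dots,P_{j-1}g_r\big).$$
The Hilbert–Schmidt norm of $T_j(w,\cdot,\dots,\cdot)$ is at most $c_j\|w\|$, where $c_j=r2^{-(j-1)/2}$.

**Random queries.** Draw independent standard Gaussian elements $g_2,\dots,g_r$ of $H_j$. Define $g_1\in H_j$ by
$$\langle g_1,w\rangle=T_j(w,g_2,\dots,g_r)/c_j\qquad(w\in H_j).$$
For $l\ge2$ we have $\mathbb E[\mu(g_l)g_l]=P_jp$. Hence
$$c_j\,\mathbb E\prod_{l=1}^r\mu(g_l)=U_j-U_{j-1}. \tag{9}$$

For every $l$ and $w$, the variable $\langle g_l,w\rangle$ is a Gaussian polynomial of degree at most $r-1$, with second moment at most $\|w\|^2$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) bounds its $k$-th moment norm by $k^{(r-1)/2}\|w\|$ for $k\ge2$. In particular,
$$\|g_l(x)\|_k\le k^{(r-1)/2}2^{j/2},\qquad\|\mu(g_l)\|_{2r}\le C_r\sqrt{B_j}. \tag{10}$$

**The protocol.** Set
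$$\ell=\log(e+N),\qquad k=\lceil4r(r+1)\ell\rceil,\qquad\Lambda=e\,k^{(r-1)/2},\qquad n_j=\Big\lceil\frac{\Lambda^22^j}{\beta^2B_j}\Big\rceil.$$
Choose $D\ge1$, depending only on $r$, such that $3r\ell n_j\le D\ell^r\max\{1,2^j/B\}/\epsilon^2$. If $N<2DB^{r-1}\ell^{r+1}$, output $0$. Otherwise let $L$ be the largest integer with $2^L\le NB/(D\ell^r)$. Then $2^L\le N^2$, $1\le L\le3\ell$, and $rLn_j\le n$ for all $j\le L$.

A *trial* at level $j$ draws $g_1,\dots,g_r$ from the seed and clips each to absolute value $\Lambda2^{j/2}$, giving $\bar g_1,\dots,\bar g_r$. For each $l$, a new group of $n_j$ users sends $\mathrm{RR}(\bar g_l(x)/(\Lambda2^{j/2}))$. The rescaled average $A_l$ has conditional mean $\mu(\bar g_l)$ and conditional variance at most $B_j$. The trial returns $Y=c_j\prod_lA_l$.

We average $\lfloor n/(rLn_j)\rfloor$ independent trials at each level $j=1,\dots,L$, and output the sum of these averages. No query depends on any message.

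**Bias.** By (10) and Markov's inequality, $g_l(x)$ is clipped with probability at most $e^{-k}$. Cauchy–Schwarz gives
$$\|g_l(x)-\bar g_l(x)\|_{2r}\le C_r2^{j/2}e^{-k/(4r)}\le C_rN^{-r}.$$
Integrating over $x$ gives the same bound for $\|\mu(g_l)-\mu(\bar g_l)\|_{2r}$. By (9), (10), Hölder's inequality and $B\le N$,
$$|\mathbb EY-(U_j-U_{j-1})|\le C_rc_j/N.$$
Together with (8) and the maximality of $L$, this bounds the total squared bias by $C_rB^{r-1}\ell^r/N$.

**Variance.** Given the queries, the $A_l$ are independent. Thus
$$\mathbb EY^2\le c_j^2\,\mathbb E\prod_l\big(\mu(\bar g_l)^2+B_j\big)\le C_r2^{-j}B_j^r .$$
The average at level $j$ has variance at most $C_r2^{-j}B_j^rLn_j/n\le C_rB^{r-1}\ell^r/N$. Summing over the $L\le3\ell$ independent levels proves the theorem. ∎

## B Details and Proofs for the Lower Bounds

Let $P_\mu$ be the law of the seed and transcript when the inputs are drawn from $\mu$. We use Le Cam's bound in the following form:
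$$\mathrm{TV}(P_\mu,P_{\mu'})\le\tfrac12\ \Longrightarrow\ \text{the MSE at $\mu$ or at $\mu'$ is at least }\tfrac18\big(U_f(\mu)-U_f(\mu')\big)^2. \tag{11}$$
It follows by integrating $(u-a)^2+(u-b)^2\ge(a-b)^2/2$ against the minimum of the two laws. By Pinsker's inequality, the hypothesis holds when the KL divergence is at most $1/2$.

### B.1 Two Information Inequalities

The next lemma is a variant of inequalities of Duchi et al. (2013) and Edmonds et al. (2020). Part (i) uses the product structure of transcripts, which also underlies the lower bounds of Duchi and Rogers (2019).

For a random signed measure $\Delta$ taking finitely many values, let
$$v(\Delta)=\sup_{|g|\le1}\mathbb E\,\Delta(g)^2.$$

**Lemma 2.** *(i) Let $\mu$ be a random distribution with finitely many values and mean $\nu$. Every $\epsilon$-LDP protocol satisfies $\mathbb E\,\mathrm{KL}(P_\nu\|P_\mu)\le4N\,v(\mu-\nu)$.*

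*(ii) For every non-interactive $\epsilon$-LDP protocol, there is a seminorm $Q$ such that $\mathrm{KL}(P_\mu\|P_{\mu'})\le NQ(\mu-\mu')^2$ for all $\mu,\mu'$, and $\mathbb E\,Q(\Delta)^2\le4v(\Delta)$ for all $\Delta$.*

*Proof.* (i) Fix the seed. The probability of a transcript $z$ given the inputs factors as $\prod_tw_t(z,x_t)$, with one factor per user. If $P_\nu(z)>0$, privacy gives $w_t(z,x)\le e^\epsilon w_t(z,x')$ for all $x,x'$. Hence the function $g_t=w_t(z,\cdot)/\nu(w_t(z,\cdot))-1$ satisfies $|g_t|\le2\epsilon$, $g_t\ge-2/3$ and $\nu(g_t)=0$.

For $u\ge-2/3$ we have $-\log(1+u)\le-u+u^2$. Therefore
$$\log\frac{P_\nu(z)}{P_\mu(z)}=-\sum_t\log\big(1+\mu(g_t)\big)\le\sum_t\big(-\mu(g_t)+\mu(g_t)^2\big).$$
Average over $\mu$ with $z$ fixed. The linear terms vanish, and each quadratic term is at most $4\epsilon^2v(\mu-\nu)$. Now average over $z\sim P_\nu$ and the seed.

(ii) Given the seed, let $w_t(z,x)$ be the probability that user $t$ sends $z$ on input $x$. Put $\omega_t(z)=\inf_xw_t(z,x)$. For messages that can occur, put $g_{t,z}=(w_t(z,\cdot)/\omega_t(z)-1)/(2\epsilon)$. Then $\sum_z\omega_t(z)\le1$ and $|g_{t,z}|\le1$. Define
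$$Q(\Delta)^2=\frac4n\,\mathbb E_{\rm seed}\sum_{t,z}\omega_t(z)\,\Delta(g_{t,z})^2 .$$
The bound on $\mathbb E\,Q(\Delta)^2$ is immediate. Given the seed, KL is additive over users. The term of user $t$ is at most its $\chi^2$-divergence, which is at most $4\epsilon^2\sum_z\omega_t(z)\big((\mu-\mu')(g_{t,z})\big)^2$. ∎

### B.2 Proof of Theorem 3

Let $m=\lceil8NB\rceil$. Since $\lambda$ has no atoms, there are functions $\xi_1,\dots,\xi_m:\mathcal X\to\{0,1\}$ that are independent Bernoulli$(1/B)$ variables under $\lambda$.

Let $\mu_{i,a}=\lambda(\cdot\mid\xi_i=a)$. Draw $i$ uniformly and, independently, $a$ from Bernoulli$(1/B)$. The mean of $\mu_{i,a}$ is $\lambda$. For $|g|\le1$, the functions $\mathbb E_\lambda[g\mid\xi_i]-\lambda(g)$ are projections of $g$ onto mutually orthogonal subspaces. Hence
$$\mathbb E\big(\mu_{i,a}(g)-\lambda(g)\big)^2=\frac1m\sum_i\operatorname{Var}_\lambda\big(\mathbb E_\lambda[g\mid\xi_i]\big)\le\frac1m .$$
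Apply Lemma 2(i) and keep only the terms with $a=1$, which have total weight $1/B$. For every protocol, some $i$ then satisfies
$$\mathrm{KL}(P_\lambda\|P_{\mu_{i,1}})\le4NB/m\le1/2.$$
Both $\lambda$ and $\mu_{i,1}$ have density at most $B$.

Let $W\sim\mathrm{Binomial}(m-1,B^{-r})$, let $k$ be a mode of $W$, and define
$$f(x_1,\dots,x_r)=\mathbb I\Big[\sum_{j=1}^m\xi_j(x_1)\cdots\xi_j(x_r)>k\Big].$$
The $i$-th summand equals $1$ with probability $B^{-r}$ under $\lambda$, and always under $\mu_{i,1}$. In both cases the other summands are independent of it, and their sum is distributed as $W$. Thus
$$U_f(\mu_{i,1})-U_f(\lambda)=(1-B^{-r})\Pr[W=k].$$

Let $s^2=\operatorname{Var}W\le8N/B^{r-1}$. By Chebyshev's inequality, at most $4s+1$ integers carry three quarters of the mass of $W$. Hence $\Pr[W=k]\ge3/(16s+4)$. The theorem follows from (11). ∎

The same proof works on the finite space $\{0,1\}^m$. Taking $B=\max\{2,N\}$ gives the following.

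**Corollary 1.** *There is a universal $c_0>0$ such that, for all $n$, $\epsilon$ and $r\ge2$, some kernel on a finite domain forces every $\epsilon$-LDP protocol to have worst-case MSE at least $c_0$.*

### B.3 Proof of Theorem 4

Sufficiency is Theorem 1. For necessity we may take $r=2$, since a kernel can ignore arguments.

Suppose that $\int p^2$ is unbounded on $\mathcal P$. For $p\lambda\in\mathcal P$ and $M\ge2$, the set $A=\{p\le M\}$ has $\lambda(A)\ge1/2$. Let $s^2$ be the variance of $p$ under $\lambda(\cdot\mid A)$. As $M\to\infty$, it tends to $\int p^2-1\in[0,\infty]$. We can therefore choose $p$ and $M$ to make $s$ as large as we wish. Fix such a choice with $s\ge24$.

Let $p_0$ equal $p$ outside $A$, and the average of $p$ over $A$ inside $A$. Let $m=\lceil32Ns^2\rceil$. Choose functions $Y_1,\dots,Y_{2m}$ that vanish outside $A$ and are independent copies of $p-p_0$ under $\lambda(\cdot\mid A)$. Each $p_0+Y_i$ has the same law as $p$, so $\mu_i=(p_0+Y_i)\lambda\in\mathcal P$. The $Y_i$ are orthogonal, with norm at most $s$. Hence
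$$\sum_{i=1}^{2m}\langle Y_i,g\rangle^2\le s^2\qquad\text{whenever }|g|\le1. \tag{12}$$

**Indistinguishability.** Let $\nu$ be the average of the $\mu_i$. By (12) and Lemma 2(i), the average of $\mathrm{KL}(P_\nu\|P_{\mu_i})$ is at most $4N\cdot s^2/(2m)\le1/16$. So there are $i\le m$ and $i'>m$ for which this divergence is at most $1/8$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_{\mu_i},P_{\mu_{i'}})\le1/2$.

**Separation.** Let $H(x,y)=\sum_{j\le m}Y_j(x)Y_j(y)$ and $f=\operatorname{sign}H$, with $\operatorname{sign}0=0$. Write $T(g,g')=\langle f,g\otimes g'\rangle$. By independence, $T(Y_{i'},\cdot)=0$. Therefore
$$U_f(\mu_i)-U_f(\mu_{i'})=T(Y_i,Y_i)+2T(Y_i,p_0).$$
By exchangeability, neither term depends on $i\le m$. Applying (12) to $g=\int f(\cdot,y)p_0(y)\,d\lambda(y)$ then gives $|T(Y_i,p_0)|\le s/\sqrt m$.

On $A\times A$, the function $H$ is a sum of $m$ i.i.d. centered variables of variance $s^4$. By the central limit theorem, for all large $m$,
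$$T(Y_i,Y_i)=\frac1m\int|H|\,d\lambda^{\otimes2}=(1+o(1))\,\lambda(A)^2\sqrt{\frac2\pi}\,\frac{s^2}{\sqrt m}\ge\frac{s^2}{6\sqrt m}.$$
The two values of $U_f$ thus differ by at least $s^2/(12\sqrt m)$. By (11), $\liminf_nN\mathcal R_n(\mathcal P)\ge cs^2$. Since $s$ can be arbitrarily large, $N\mathcal R_n(\mathcal P)\to\infty$. ∎

### B.4 Proof of Theorem 5(a)

**Uniformly integrable models.** Let $\lambda$ be the dominating measure and fix $\gamma>0$. Choose $M$ such that $\int(p-M)_+\,d\lambda\le\gamma$ throughout $\mathcal P$. We use the weak regularity argument of Frieze and Kannan (1999).

For a finite partition $\mathcal A$ of $\mathcal X$, let $f_{\mathcal A}$ be the $\lambda^{\otimes r}$-average of $f$ on each product of cells, and $0$ on null products. Start from the trivial partition. If $f-f_{\mathcal A}$ has integral larger than $\gamma M^{-r}$ in absolute value on some product $S_1\times\dots\times S_r$, refine $\mathcal A$ by $S_1,\dots,S_r$. This increases $\|f_{\mathcal A}\|^2\le1$ by at least $\gamma^2M^{-2r}$. The process therefore ends with $k$ cells, where $k$ is bounded in terms of $r$, $M$ and $\gamma$ alone.

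Let $p'=\min\{p,M\}=\int_0^M\mathbb I[p>t]\,dt$. Then $|\langle f-f_{\mathcal A},p'^{\otimes r}\rangle|\le\gamma$ and $\int|p^{\otimes r}-p'^{\otimes r}|\le r\gamma$. Hence
$$|U_f(\mu)-U_{f_{\mathcal A}}(\mu)|\le(2r+1)\gamma.$$
Every distribution on the $k$ cells lies in $\mathcal P_k$ of the uniform measure, so Theorem 2 applies to $f_{\mathcal A}$. It follows that $\limsup_n\mathcal R_n^1(\mathcal P)\le(2r+1)^2\gamma^2$, for every $\gamma>0$.

**All other convex models.** We use two classical facts (Diestel and Uhl, 1977, Chapter I).

- *Bartle–Dunford–Schwartz theorem.* Suppose that a family of probability measures does not have uniformly integrable densities with respect to any probability measure. Then there are $\eta>0$, members $\mu_1,\mu_2,\dots$ and disjoint sets $E_1,E_2,\dots$ with $\mu_i(E_i)\ge\eta$.
- *Rosenthal's lemma.* For any $\delta>0$, one can pass to an infinite subsequence on which $\mu_i(\bigcup_{j\ne i}E_j)\le\delta$ for all $i$.

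Fix $n$ and $\delta$, and let $f_0$ be the kernel on $[k]$ from Corollary 1. Put $w_i=\eta/\mu_i(E_i)\le1$. For $i_1,\dots,i_r\in[k]$, let $f$ equal $f_0(i_1,\dots,i_r)\,w_{i_1}\cdots w_{i_r}$ on $E_{i_1}\times\dots\times E_{i_r}$. Let $f=0$ elsewhere.

For a distribution $q$ on $[k]$, convexity gives $\mu_q=\sum_iq_i\mu_i\in\mathcal P$. We have $\sum_{j\le k}|w_j\mu_q(E_j)-\eta q_j|\le\delta$, and so
$$|U_f(\mu_q)-\eta^rU_{f_0}(q)|\le r\delta .$$
A user holding $i\sim q$ can privately draw a point from $\mu_i$. A protocol for $f$ on $\mathcal P$ with root MSE $\alpha$ therefore gives an $\epsilon$-LDP protocol for $f_0$ with root MSE at most $(\alpha+r\delta)/\eta^r$. Letting $\delta\to0$ yields $\mathcal R_n(\mathcal P)\ge c_0\eta^{2r}$ for every $n$. ∎

### B.5 Proof of Theorem 5(b)

We may again take $r=2$. By part (a), $\mathcal P$ is dominated by a probability measure $\lambda_0$. We identify measures with their densities, and all integrals below are against $\lambda_0$. We use two change-of-density theorems.

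- *Lewis (1978).* Every $J$-dimensional subspace of $L^1(\lambda_0)$ has a basis $we_1,\dots,we_J$ with the following properties. The function $w$ is a probability density, the $e_i$ are orthonormal in $L^2(w\lambda_0)$, and $\sum_ie_i^2=J$ where $w>0$.
- *Maurey (1974).* Suppose that $\int(\sum_k\pi_kp_k^2)^{1/2}\le A$ for all finite families $(p_k)$ in $\mathcal P$ and all probability vectors $\pi$. Then some probability density $w_0$ satisfies $\int p^2/w_0\le A^2$ for all $p\in\mathcal P$.

Fix a finite family $(p_k)$ and positive weights $\pi_k$, and let $\rho=(\sum_k\pi_kp_k^2)^{1/2}$. By Maurey's theorem, with $\lambda=w_0\lambda_0$, it suffices to prove $\int\rho\le C(1+\sqrt V)$.

Let $E$ be the span of the differences $p_k-p_{k'}$, and let $J=\dim E$. If $J\le1$, all the $p_k$ lie on the segment between two of them, and $\int\rho\le2$. Assume from now on that $J\ge2$.

**What an accurate protocol implies.** We claim that for every symmetric kernel $f$ and all $\Delta_k\in E$,
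$$\sum_k\pi_k\iint f(x,y)\Delta_k(x)p_k(y)\le4\sqrt{V\,v(\Delta)}, \tag{13}$$
where $\Delta=\Delta_k$ with probability $\pi_k$.

For large $n$, take a non-interactive protocol for $f$ with MSE at most $V/N$ on $\mathcal P$, and let $Q$ be its seminorm from Lemma 2(ii). Given $\mu,\mu'\in\mathcal P$, cut the segment between them into at most $1+\sqrt{2N}\,Q(\mu-\mu')$ equal pieces, each with KL divergence at most $1/2$. Applying (11) to each piece gives
$$|U_f(\mu)-U_f(\mu')|\le\sqrt{8V/N}+4\sqrt V\,Q(\mu-\mu').$$
Take points $\mu_k$ in the relative interior of the convex hull of the family. For small $t>0$, we have $\mu_k+t\Delta_k\in\mathcal P$. Averaging over $k$ and letting $n\to\infty$ gives
$$\sum_k\pi_k|U_f(\mu_k+t\Delta_k)-U_f(\mu_k)|\le8t\sqrt{V\,v(\Delta)}.$$
Divide by $2t$, let $t\to0$, and then let $\mu_k\to p_k$. This proves (13).

**Choice of the perturbations.** Let $a=(we_1,\dots,we_J)$ be a Lewis basis of $E$, viewed as a vector-valued function, and write $e=(e_1,\dots,e_J)$. The $p_k$ span a space of dimension $J'\le J+1$. We can thus write $p_k(y)=\langle c_k,b(y)\rangle$ with $c_k,b(y)\in\mathbb R^{J'}$ and $\sum_k\pi_kc_kc_k^\top=\mathrm{Id}$. Then $\|b(y)\|=\rho(y)$.

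Let $\Xi$ be a $J\times J'$ standard Gaussian matrix, and set $\Delta_k(x)=a(x)^\top\Xi c_k$. For $|g|\le1$, Bessel's inequality gives $\|\int ga\|\le1$. Hence $v(\Delta)\le\|\Xi\|_{\rm op}^2$ for each value of $\Xi$. Also,
$$H(x,y):=\sum_k\pi_k\Delta_k(x)p_k(y)=a(x)^\top\Xi\,b(y).$$
Apply (13) with $f(x,y)=\operatorname{sign}(H(x,y)+H(y,x))$ and average over $\Xi$. Since $\mathbb E\|\Xi\|_{\rm op}\le\sqrt J+\sqrt{J'}\le3\sqrt J$, we obtain
$$\frac1{\sqrt{2\pi}}\iint\big\|a(x)b(y)^\top+a(y)b(x)^\top\big\|_{\rm F}\le12\sqrt{VJ}.$$

Let $\Pi_y$ project onto the orthogonal complement of $a(y)$. The integrand is at least $\|\Pi_ya(x)\|\,\rho(y)$. For fixed $y$,
$$\int\|\Pi_ya\|=\int\|\Pi_ye\|\,w\ge\frac1{\sqrt J}\int\|\Pi_ye\|^2\,w\ge\frac{J-1}{\sqrt J}\ge\frac{\sqrt J}2 .$$
Therefore $\int\rho\le24\sqrt{2\pi V}$. ∎

## C Details and Proofs for the Learning Protocol

We prove Theorem 6. Choose $n_0=\lceil Cr^5B^{r-1}/\epsilon^2\rceil$ so that Theorem 1 gives MSE at most $2^{-j}$ with $2^jn_0$ users. The excess risk is always at most $1$, so we may assume $n\ge100n_0$. Set
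$$T=\Big\lfloor\frac n{6n_0\log_2(n/n_0)}\Big\rfloor\ge2,\qquad J=\lfloor\log_2T\rfloor .$$

**A cheap estimate with small bias.** For a kernel $f$, let $A_j$ and $A_j'$ be independent runs of the protocol of Theorem 1, each with $2^jn_0$ new users. Draw independent coins $c_j\sim\mathrm{Bernoulli}(2^{-j})$ and put
$$Y=A_0+\sum_{j=1}^J2^jc_j\,(A_j-A'_{j-1}).$$
The runs in term $j$ are performed only when $c_j=1$. The expectations telescope, so
$$|\mathbb EY-U_f(\mu)|=|\mathbb EA_J-U_f(\mu)|\le\sqrt{2/T}.$$
Since $\mathbb E(A_j-A'_{j-1})^2\le6\cdot2^{-j}$, each term of the sum has variance at most $6$. Thus $\mathbb EY^2\le CJ$.

**Gradient estimates.** At a point $\theta$, draw a public standard Gaussian vector $G\in\mathbb R^d$. Compute $Y$ for the kernel $f=\|\nabla\ell_\theta\|\operatorname{sign}\langle G,\nabla\ell_\theta\rangle$, and set $\hat g=\sqrt{\pi/2}\,YG$. By (3),
$$\sqrt{\pi/2}\;\mathbb E_G[U_f(\mu)G]=\int\nabla\ell_\theta\,d\mu^{\otimes r}=:g,$$
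which is a subgradient of $\mathcal L$ at $\theta$. The bounds on $Y$ hold conditionally on $G$, and $\mathbb E|\langle G,u\rangle|=\sqrt{2/\pi}$ for unit vectors $u$. Hence
$$\|\mathbb E\hat g-g\|\le\sqrt{2/T},\qquad\mathbb E\|\hat g\|^2\le CdJ .$$

**Descent.** Run $T$ steps of projected gradient descent with these estimates and step size $\gamma=(dJT)^{-1/2}$. Let $\hat\theta$ be the average iterate and $\theta^*$ a minimizer. At each step,
$$2\gamma\langle\hat g_t,\theta_t-\theta^*\rangle\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\gamma^2\|\hat g_t\|^2.$$
Summing, taking expectations and using convexity gives
$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\frac1{2\gamma T}+C\gamma dJ+\sqrt{2/T}\le C\sqrt{dJ/T}.$$

**Number of users.** Let $c_{t,j}$ be the coins of step $t$, and let $X=\sum_{t,j}2^jc_{t,j}/T$. The procedure needs $n_0T(1+\frac32X)$ users. The variable $X$ is a sum of independent variables in $[0,1]$ and has mean $J$. Hence $\mathbb Ee^X\le e^{(e-1)J}$, and
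$$\Pr[X>3J]\le e^{-J}\le2/T.$$
If $X\le3J$, at most $6n_0TJ\le n$ users are needed. We draw all the coins in advance and output an arbitrary point of $\Theta$ if $X>3J$. This adds at most $2/T$ to the expected excess risk.

Substituting the values of $T$ and $J$ bounds the excess risk by $C\log(n/n_0)\sqrt{dn_0/n}$. Since $n/n_0\le N$, the theorem follows. ∎
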